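\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pin}{p_{\rm inv}}
\newcommand{\eps}{\varepsilon}

\title{One long branch is enough -- a short proof that non-linear distance corrections can mislead neighbor-joining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor-joining recovers a binary tree from distances that are proportional to its path lengths.
\citet{msh} proved a converse for analytic generating and correcting functions that vanish at zero and are strictly increasing near zero.
If the corrected distances are not proportional to the true ones, then on some four-taxon tree with positive branch lengths a single incorrect topology is strictly preferred.
Their proof uses a Taylor expansion to find an interval of concavity or convexity, and it handles these two cases with different trees.
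We give a shorter proof that uses one family of trees, one first derivative, and no division into cases.
Any two path lengths at which the corrected distance has different slopes yield a misleading tree.
A brief supplement shows that the same family suffices when the corrected distance is only a continuous, non-linear function of the true distance that vanishes at zero.
\end{abstract}

\section{Keywords}
phylogenetics, neighbor-joining, distance correction, model misspecification, inconsistency, quartet trees

\section{Introduction}
Distance methods estimate a phylogeny in two stages.
The observed differences between sequences are first converted to estimates of evolutionary distance, and a tree is then built from these estimates.
Neighbor-joining \citep[NJ;][]{sn} carries out the second stage correctly when its input is proportional to the true path lengths.
The first stage, however, depends on a model of sequence evolution.
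If that model is wrong, the distances may remain distorted however much data is collected.

\citet{susko} related the effect of this distortion to its curvature.
A concave distortion can cause long branch attraction, like that found for parsimony by \citet{fels}.
A convex one can leave two incorrect trees tied ahead of the true tree.
\citet{msh} broke this tie with their ``twisted Farris-zone'' tree.
They deduced that, for analytic and initially increasing generating and correcting functions, every non-linear distortion makes NJ strictly prefer one incorrect topology on some tree.
In related work, \citet{doerr} studied how departures from an affine function affect quartet estimation, and \citet{rs} examined which distortions preserve additivity and showed that distortion can change the inferred tree.

Here we give a simpler proof of the theorem of \citet{msh} (Theorem~\ref{main} in Appendix A), with the same hypotheses and the same tie-free conclusion.
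Theirs is the only earlier proof of this statement that we know of.
We retain two of its ideas: unequal pendant branches can break a tie, and a strict inequality survives a small change in branch lengths.
The new step is to start from a star tree on which all three topologies are tied, whatever the distortion, and to differentiate with respect to one branch length.

\section{Model}
We use the notation of \citet{msh}.
Two sequences separated by a path of length $t$ are expected to differ at a proportion $g(t)$ of their sites.
The model used for correction predicts a proportion $f(t)$ instead, so an observed proportion $p$ is converted to the distance $f^{-1}(p)$.
When $p$ converges in probability to $g(t)$, the corrected distance converges to the \emph{transformed distance}
$$h(t)=f^{-1}(g(t)).$$
If NJ strictly prefers an incorrect quartet on the transformed distances, it therefore returns that quartet with probability tending to one as the data grow.

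The functions $f$ and $g$ are taken to be analytic on intervals containing $0$ and strictly increasing near $0$, with $f(0)=g(0)=0$.
By $f^{-1}$ we mean the branch of the inverse with $f^{-1}(0)=0$.
The two models agree up to scale if $f(t)=g(t/c)$ for a constant $c>0$.
It is enough to check this near $0$, since analyticity then extends it to every $t$ at which both sides are defined.

\subsection{A star with one long branch}
Take a four-taxon star in which $B$, $C$ and $D$ have equal branches and $A$ has a longer one.
Only two path lengths occur: a length $x$ between any two of $B,C,D$, and a length $y>x$ from $A$ to each of them.
By symmetry, NJ gives the three binary topologies the same score.

Now change the branch leading to $D$ by a small amount $\eps$.
To first order, the score of $AD|BC$ changes by $\eps h'(y)$, while both other scores change by $\eps h'(x)$.
If the two slopes differ, one sign of $\eps$ makes $AD|BC$ the sole winner.
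It remains the winner when we insert a short interior branch that makes the true tree $AB|CD$ (Fig.~\ref{tree}).
Appendix A gives this argument in full.

\begin{figure}[ht]
\begin{center}
\begin{picture}(220,110)
\thicklines
\put(110,45){\line(1,0){20}}
\put(110,45){\line(-2,1){100}}
\put(110,45){\line(-1,-1){30}}
\put(130,45){\line(1,-1){30}}
\put(130,45){\line(1,1){36}}
\put(-2,95){$A$}
\put(68,6){$B$}
\put(163,6){$C$}
\put(169,82){$D$}
\put(56,78){$y-x/2$}
\put(70,31){$x/2$}
\put(152,31){$x/2$}
\put(156,57){$x/2+\eps$}
\put(117,49){$\sigma$}
\end{picture}
\caption{The tree used in Lemma~\ref{slopes} and in Appendix B. The perturbation $\eps$ may be positive or negative.}
\label{tree}
\end{center}
\end{figure}

\subsection{Gaps treated as missing data}
In the paired invariants model of \citet{msh}, a proportion $\pin\in(0,1)$ of sites undergoes neither substitutions nor indels, and the other sites are deleted at rate $\theta>0$.
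Put $\kappa=4/(3(1-\pin))$.
When gapped positions are ignored, their Eqns.~(5) and (6) give
$$f(t)=\frac{1-e^{-\kappa t}}{\kappa},\qquad g(t)=\frac{f(t)}{1-\pin+\pin e^{\theta t}}.$$
Both functions are analytic, with value $0$ and slope $1$ at $t=0$.
As $t\to\infty$ we have $f(t)\to1/\kappa$ but $g(t)\to0$, so they do not agree up to scale.
Theorem~\ref{main} thus recovers the inconsistency of NJ under this model, with no need to compute $h''$.

\section*{Conclusions}
The existence of a misleading quartet follows from a difference between two slopes of $h$.
There is no need to locate an interval of concavity or convexity, to examine higher derivatives, or to construct two kinds of tree.
Long branch attraction and its convex counterpart correspond to the two signs of $\eps$.
When $h'(y)<h'(x)$, the long branch is joined to the longest of the other three, and when $h'(y)>h'(x)$ it is joined to the shortest.

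The argument also takes no derivative of $h$ at $0$.
Lemma 5 of \citet{msh} uses $f'(0)\neq0$, which their hypotheses do not quite ensure: $f(t)=t^3$ and $g(t)=t$ give $h(t)=t^{1/3}$.
Such cases need no separate treatment here.
Like the original theorem, our result asserts that misleading trees exist, and does not measure how often they arise in practice.

\section*{Appendix A}
Throughout, NJ is applied to the transformed distances $d_{ij}=h(t_{ij})$, where $t_{ij}$ is the path length between leaves $i$ and $j$ of the generating tree.

\begin{theorem}[\citealp{msh}]
\label{main}
Let $f$ and $g$ be analytic and strictly increasing near $0$, with $f(0)=g(0)=0$, and put $h=f^{-1}\circ g$.
Exactly one of the following alternatives occurs.
\begin{itemize}
\item
There is a constant $c>0$ with $f(t)=g(t/c)$, so that $h(t)=ct$ on an interval $[0,\rho)$, where $0<\rho\le\infty$.
Then NJ recovers every binary tree with strictly positive branch lengths whose path lengths lie in this interval.
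\item
There is no such constant.
Then, for some binary tree on four leaves with strictly positive branch lengths, NJ strictly prefers one incorrect topology to both of the other topologies.
\end{itemize}
\end{theorem}

The proof needs two standard facts about NJ and one lemma.
The first fact is that NJ, given the path lengths of a binary tree with strictly positive branch lengths, returns that tree \citep{sn,sk,atteson}.
This is used only for the first alternative.

The second is that on four taxa NJ selects the topology $ij|kl$ with the smallest sum $d_{ij}+d_{kl}$ \citep{sn}.
Indeed, NJ joins a pair $i,j$ that minimizes
$$2d_{ij}-\sum_{m\ne i}d_{im}-\sum_{m\ne j}d_{jm},$$
and this equals $d_{ij}+d_{kl}$ minus the total of all six distances.

\begin{lemma}
\label{slopes}
Let $h$ be differentiable on $(0,\rho)$, and suppose that $h'(x)\ne h'(y)$ for some $0<x<y<\rho$.
Then there is a tree $AB|CD$, with strictly positive branch lengths and all path lengths below $\rho$, for which NJ strictly prefers $AD|BC$ to both of the other topologies.
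\end{lemma}

{\em Proof of Lemma~\ref{slopes}.}
Give the tree $AB|CD$ an interior branch of length $\sigma$, and give $A,B,C,D$ pendant branches of lengths
$$y-x/2,\qquad x/2,\qquad x/2,\qquad x/2+\eps,$$
as in Fig.~\ref{tree}.
The sums that NJ compares are:
\begin{itemize}
\item[(S1)] $d_{AB}+d_{CD}=h(y)+h(x+\eps)$;
\item[(S2)] $d_{AC}+d_{BD}=h(y+\sigma)+h(x+\eps+\sigma)$;
\item[(S3)] $d_{AD}+d_{BC}=h(y+\eps+\sigma)+h(x+\sigma)$.
\end{itemize}
At $\sigma=0$, the differences (S3)$-$(S1) and (S3)$-$(S2) both equal
\begin{equation}
\label{q}
q(\eps)=h(y+\eps)-h(y)-h(x+\eps)+h(x).
\end{equation}
Since $q(0)=0$ and $q'(0)=h'(y)-h'(x)\ne0$, we can fix $\eps$ with $|\eps|<\min\{x/2,\rho-y\}$ and $q(\eps)<0$.
For all sufficiently small $\sigma>0$, the branch lengths are positive, the path lengths are below $\rho$, and by continuity both differences are still negative.
Hence (S3) is the unique smallest sum.
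\hfill$\Box$

\bigskip

{\em Proof of Theorem~\ref{main}.}
In the first alternative, the transformed distances are the path lengths of the generating tree with each branch scaled by $c$, so NJ recovers that tree.

Suppose now that no such $c$ exists.
Near $0$, the analytic function $f'$ is non-negative and not identically zero, so its zeros are isolated and $f'>0$ on some interval $(0,r]$.
Choose $\rho>0$ so that $g$ maps $(0,\rho)$ into $(0,f(r))$.
Then $h=f^{-1}\circ g$ is positive and differentiable on $(0,\rho)$, and continuous at $0$ with $h(0)=0$.
If $h'$ were a constant $c$ on $(0,\rho)$, we would have $h(t)=ct$ with $c>0$, and hence $g(t)=f(ct)$, contrary to our supposition.
So $h'$ takes two different values, and Lemma~\ref{slopes} supplies the required tree.
\hfill$\Box$

\section*{Appendix B}
The trees of Fig.~\ref{tree} also suffice without differentiability or monotonicity.
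This extension is not needed for Theorem~\ref{main}.
Its proof borrows the maximum argument from Schwarz's classical theorem on the second symmetric derivative.

\begin{theorem}
\label{cont}
Let $0<\rho\le\infty$, and let $h:[0,\rho)\to[0,\infty)$ be continuous, with $h(0)=0$.
If $h$ is not of the form $h(t)=ct$, then the conclusion of Lemma~\ref{slopes} holds.
\end{theorem}

{\em Proof of Theorem~\ref{cont}.}
As $h(t)/t$ is not constant, there is some $b\in(0,\rho)$ for which $k(t)=h(t)-t\,h(b)/b$ is not identically zero on $[0,b]$.
Let $m$ be the smallest point at which $|k|$ attains its maximum on $[0,b]$.
Since $k(0)=k(b)=0$, we have $0<m<b$.
Fix $0<\delta<\min\{m/2,b-m\}$.
Then $|k(m-\delta)|<|k(m)|$ and $|k(m+\delta)|\le|k(m)|$, so
\begin{align*}
\Delta&:=h(m-\delta)+h(m+\delta)-2h(m)\\
&\phantom{:}=k(m-\delta)+k(m+\delta)-2k(m)\ne0.
\end{align*}
In Fig.~\ref{tree}, consider the two choices
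$$(x,y,\eps)=(m-\delta,\,m,\,\delta)\qquad\mbox{and}\qquad(x,y,\eps)=(m,\,m+\delta,\,-\delta).$$
Each gives positive pendant branches, and path lengths of at most $m+\delta<\rho$ when $\sigma=0$.
The quantity in Eqn.~(\ref{q}) equals $\Delta$ for the first choice and $-\Delta$ for the second, so it is negative for one of them.
For that choice, continuity again makes (S3) the unique smallest sum for all sufficiently small $\sigma>0$.
\hfill$\Box$

\end{document}
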